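# Irregular Functionals Escape the Unit Root Problem: Uniform Sieve Inference for Scalar Diffusions and Autoregressive Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the ordinary t statistic for a linear functional of a sieve least squares estimator, centered at the in-sample sieve projection, when the regressor may be arbitrarily persistent. Consider a continuously observed scalar diffusion with unit volatility, and a cosine, polynomial or dyadic spline sieve on an interval that the path has crossed with a fixed margin. As the sieve grows, the statistic is asymptotically standard normal, uniformly over time spans, starting points and drifts, if and only if the functional is irregular. The drift and its derivative are bounded near the interval, but neither stationarity nor recurrence is assumed. For predictive regressions with an AR(1) regressor and i.i.d. innovations, we obtain normality for every irregular functional, uniformly over roots in $[0,1]$. This second result uses cosines or splines with at most $n^{1/5-\nu}$ terms, moment and density conditions, and an error that is linear in the regressor's innovation up to independent noise.

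JEL Classification: C12, C14, C22

Keywords: Irregular Functional; Sieve Riesz Representer; Unit Root; Predictive Regression; Local Time; Uniform Inference

## 1 Introduction

Interest rates, inflation and valuation ratios are highly persistent. With such a regressor the least squares t statistic is generally not normal (Dickey and Fuller, 1979; Stambaugh, 1999). Its limit depends on a local-to-unity parameter that cannot be estimated consistently (Cavanagh, Elliott and Stock, 1995). The usual remedies change either the critical values (Mikusheva, 2007) or the estimator (Kostakis, Magdalinos and Stamatogiannis, 2015).

Chen, Liao and Sun (2014), hereafter CLS, call a functional *irregular* when the norm of its sieve Riesz representer diverges. For stationary mixing data, they give conditions under which serial dependence drops out of the asymptotic variance of such a functional. They caution that the conclusion requires weak dependence, and they cite interest rate studies such as Pritsker (1998) as a warning. This leaves open whether irregularity offers any protection against strong dependence, which changes the shape of the limit law as well as its variance.

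We show that, in the basic continuous time model, irregularity is exactly the condition under which persistence leaves the limit of the t statistic unaffected. Let the drift of a scalar diffusion with unit volatility be estimated by sieve least squares on an interval that the path has crossed. Theorem 3.1 states that the t statistic is uniformly asymptotically normal if and only if the functional is irregular. The uniformity covers every time span, every starting point, and every non-explosive locally Lipschitz drift that obeys a fixed bound, together with its derivative, near the interval. The process may be ergodic, null recurrent or transient, and the number of sieve terms need not be related to the span. Cosine, polynomial and dyadic spline sieves are covered.

We then turn to predictive regressions with an AR(1) regressor and i.i.d. innovations. Under the conditions of Section 4, normal critical values are valid for every irregular functional, uniformly over roots in $[0,1]$. The root is never estimated, and the estimation interval can be chosen from the data.

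The closest earlier results concern estimation at a point or integrable regression functions. Studentized kernel estimators are asymptotically normal for null recurrent chains (Karlsen and Tjøstheim, 2001), recurrent diffusions (Bandi and Phillips, 2003) and integrated regressors (Wang and Phillips, 2009). Duffy (2020) proves that the kernel t test at a point is valid uniformly in the autoregressive root, with a more general innovation structure than ours. Park and Phillips (2001) obtain mixed normal limits for integrable regression functions, and Dong and Linton (2018) estimate such functions by series. Delattre and Hoffmann (2002) prove equivalence to a mixed Gaussian experiment for a null recurrent diffusion with compactly supported drift, as the span grows. In these results the nonstationary regressor enters the limiting information through a single random scalar. To our knowledge, neither a result for all irregular functionals nor uniformity over an unrestricted recurrence structure was available.

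In our problem the Gram matrix stays random in a growing number of directions. The sample Riesz representer therefore depends on the whole path, and it need not be concentrated near any point. We handle this by working along the state space instead of along time. The score can be written in terms of local time, as in Pokern, Stuart and van Zanten (2013), and the square root of local time is locally Brownian by a theorem of Ray (1963). The t statistic then becomes an anticipating stochastic integral in the space variable. Its correction term involves a function known from Ogawa's (1985) noncausal integral. Its normality is in the spirit of the limit theorems of Nourdin and Nualart (2010), although we prove it directly.

Section 2 defines the estimator and gives examples. Section 3 states the characterization, and Section 4 treats discrete time. Section 5 concludes. Appendix A verifies the sieve conditions, and Appendix B proves the main results.

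**Notation.** Let $I=[0,1]$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(I)$. For matrices $\|\cdot\|$ is the operator norm, and for vectors $|\cdot|$ is the Euclidean norm. The standard normal distribution function is $\Phi$, and $N$ is a standard normal variable. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means that this holds in both directions.

## 2 Sieve Least Squares Estimation

We observe
$$dX_s=\mu(X_s)\,ds+dW_s,\qquad X_0=x_0,\qquad 0\le s\le T, \tag{2.1}$$
where $W$ is a standard Brownian motion. Let $L$ be the local time at $T$, so that $\int_0^Tg(X_s)ds=\int gL\,dx$. Let $\mathbb F_T(x)=T^{-1}\int_{-\infty}^xL$ be the empirical distribution function of the regressor.

The drift is estimated on $I$ with a $k$-dimensional space $\mathcal V_k\subset L^2(I)$, where $k$ runs through an increasing sequence. Let $p=(p_1,\dots,p_k)'$ be an orthonormal basis of $\mathcal V_k$, set to zero outside $I$. Put $G=\int_Ipp'L\,dx$ and
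$$\widehat\mu_k=p'G^{-1}\int_0^Tp(X_s)\,dX_s,\qquad \bar\mu_k=p'G^{-1}\int_Ip\,\mu L\,dx .$$
Here $\widehat\mu_k$ is the sieve least squares estimator. The function $\bar\mu_k$ is the in-sample pseudo-true value, and it equals $\mu$ on $I$ when the sieve contains the drift.

Let $f$ be a nonzero linear functional on $\bigcup_k\mathcal V_k$, and put $\mathbf f=(f(p_1),\dots,f(p_k))'$. Its sieve Riesz representer is $v_k^*=p'\mathbf f$, with sample version $\widehat v_k=p'G^{-1}\mathbf f$. Following CLS, $f$ is *irregular* if $\|v_k^*\|\to\infty$ and *regular* otherwise. Replacing Lebesgue measure by a positive continuous design density does not change this classification. The t statistic is
$$t_k=\frac{f(\widehat\mu_k)-f(\bar\mu_k)}{(\mathbf f'G^{-1}\mathbf f)^{1/2}}=\frac{\mathbf f'G^{-1}S}{(\mathbf f'G^{-1}\mathbf f)^{1/2}},\qquad S=\int_0^Tp(X_s)\,dW_s. \tag{2.2}$$

Let $\Pi_k$ be the orthogonal projection onto $\mathcal V_k$. Its kernel is $K_k(x,y)=p(x)'p(y)$. Define
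$$H_k(y)=\int_0^yK_k(x,y)\,dx .$$

**Assumption 2.1 (sieve)** *(i) The spaces $\mathcal V_k$ are nested and consist of functions of bounded variation. (ii) $\inf_{v\in\mathcal V_k}\|g-v\|_\infty\lesssim\|g'\|_\infty/k$ for Lipschitz $g$. (iii) $\sup_k\iint K_k(x,y)^2(x-y)^2\,dx\,dy<\infty$.*

**Assumption 2.2 (balance)** $\|\Pi_k(2H_k-1)\|\to0$.

Assumption 2.1 asks for first order approximation and weak localization of the kernel. Assumption 2.2 says that, on average, the kernel puts half of its mass on each side of the diagonal.

**Example 2.1** *(Sieves)* Both assumptions hold for the cosine basis, for algebraic polynomials, and for splines of a fixed positive degree with simple knots at the multiples of $2^{-j}$. See Appendix A.

**Example 2.2** *(Functionals)* The evaluation functional $g\mapsto g(x)$ is irregular. So is $g\mapsto\int wg$ for every $w\in L^1(I)\setminus L^2(I)$, including weights that are not square integrable on any subinterval. For the cosine basis, $g\mapsto\sum_jc_j\langle g,p_j\rangle$ is irregular whenever $\sum_jc_j^2=\infty$. We do not require the $L^1$ norm of the representer to be small relative to its $L^2$ norm, as CLS do for the score in their Assumption 4.3(ii).

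## 3 Uniform Asymptotic Normality

Fix $\eta>0$ and $B>0$, and put $J=[-\eta,1+\eta]$.

**Assumption 3.1 (dynamics)** *The drift $\mu$ is locally Lipschitz, equation (2.1) does not explode in finite time, and $|\mu|+|\mu'|\le B$ almost everywhere on $J$.*

Let $\mathcal P$ be the set of triples $(\mu,x_0,T)$ with $\mu$ satisfying Assumption 3.1, $x_0\in\mathbb R$ and $T>0$. No bound is placed on the drift outside $J$.

A drift cannot be estimated where the process has not been. We therefore work on the observable event
$$A=\Big\{\min_{s\le T}X_s<-\eta,\ \ \max_{s\le T}X_s>1+\eta\Big\},$$
on which $G$ is almost surely invertible.

**Theorem 3.1** *Let Assumptions 2.1 and 2.2 hold. Then*
$$\lim_{k\to\infty}\ \sup_{\mathcal P}\ \sup_{z\in\mathbb R}\ \big|P(A\cap\{t_k\le z\})-P(A)\Phi(z)\big|=0 \tag{3.1}$$
*if and only if $f$ is irregular. In that case, for every $[0,1]$-valued function $\Gamma$ of distribution functions that is Lipschitz in the supremum norm,*
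$$\lim_{k\to\infty}\ \sup_{\mathcal P}\ \sup_z\ \big|E\big[1_A\,\Gamma(\mathbb F_T)\,\big(1\{t_k\le z\}-\Phi(z)\big)\big]\big|=0. \tag{3.2}$$

By (3.1), the law of $t_k$ given $A$ tends to the standard normal along any sequence of models with $P(A)$ bounded away from zero. By (3.2), $t_k$ is also asymptotically independent of the design. The necessity statement concerns this same law on $A$. It says that normality fails somewhere in $\mathcal P$, for every regular functional and every $B>0$.

The mechanism is as follows. The Dickey–Fuller distortion arises because the shocks in the numerator of $t_k$ also determine the design in its denominator. The design responds to shocks accumulated over the state space, and accumulation is a compact operation. The normalized representer of an irregular functional tends weakly to zero, so the shocks in its direction have a vanishing effect on the design.

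**Remark 3.2** *(Unbalanced sieves)* Under Assumption 2.1 alone, the proof gives (3.1) and (3.2) for irregular $f$ with $t_k$ replaced by the computable statistic
$$t_k^\circ=t_k+\frac{\langle\widehat v_k,\,2H_k-1\rangle}{(\mathbf f'G^{-1}\mathbf f)^{1/2}}. \tag{3.3}$$
Appendix A gives a sieve and an irregular functional for which the correction has a positive limit. Thus Assumption 2.2 cannot be dropped from Theorem 3.1.

When the span is bounded, the standard error of an irregular drift functional diverges, so Theorem 3.1 is then a statement about calibration only. In the regressions of the next section the standard error has order $\|v_k^*\|/\sqrt n$ at every degree of persistence.

## 4 Persistence Robust Inference in Discrete Time

Consider
$$y_t=h_n(x_{t-1})+u_t,\qquad x_t=\rho x_{t-1}+e_t,\qquad x_0=0,\qquad t=1,\dots,n, \tag{4.1}$$
with $\rho\in[0,1]$. The standard deviation of $x_n$ has the order of $d_n=\min\{n,(1-\rho)^{-1}\}^{1/2}$.

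**Assumption 4.1** *(i) The $e_t$ are i.i.d. with mean zero, variance one and all moments finite. Their density is bounded, and is bounded away from zero on compact sets. (ii) $u_t=\beta e_t+\varepsilon_t$, where the $\varepsilon_t$ are i.i.d. with mean zero and finite variance, are independent of $\{e_t\}$, and $\sigma^2=Eu_t^2>0$. (iii) Assumptions 2.1 and 2.2 hold, and each $g\in\mathcal V_k$ is absolutely continuous with $\|g'\|\lesssim k\|g\|$. (iv) $k\to\infty$ and $k\le n^{1/5-\nu}$ for some $\nu>0$.*

Part (ii) allows any correlation between $u_t$ and $e_t$, including the autoregressive case $u_t=e_t$. Part (iii) holds for the cosine and spline sieves.

For a window $[l,l+w]$, put $\widehat X_t=(x_t-l)/w$. Regress $y_t$ on $p(\widehat X_{t-1})$ over the dates with $\widehat X_{t-1}\in I$, and call the fit $\widehat h$. Let $\bar h$ be the fit obtained when $h_n(x_{t-1})$ replaces $y_t$. Define
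$$\widehat t_n=\frac{f(\widehat h)-f(\bar h)}{\sigma\,\big\{\mathbf f'\big(\sum_tp(\widehat X_{t-1})p(\widehat X_{t-1})'\big)^{-1}\mathbf f\big\}^{1/2}},$$
and set $\widehat t_n=0$ if the matrix is singular. Let $\widehat{\mathbb F}_n$ be the empirical distribution function of $\widehat X_0,\dots,\widehat X_{n-1}$. Let $\widehat A$ be the event that their minimum is below $-\eta$ and their maximum is above $1+\eta$.

**Theorem 4.1** *Let Assumption 4.1 hold, let $f$ be irregular, and let $\Gamma$ be as in Theorem 3.1. For every $C\ge1$,*
$$\sup_z\big|E\big[1_{\widehat A}\,\Gamma(\widehat{\mathbb F}_n)\big(1\{\widehat t_n\le z\}-\Phi(z)\big)\big]\big|\to0$$
*uniformly over $\rho\in[0,1]$ and nonrandom windows with $d_n/C\le w\le Cd_n$ and $|l|\le Cd_n$.*

The scale $d_n$ need not be known, because independence from the design lets us choose the window by rounding sample quantiles. Let $q_1<q_2$ be the quantiles of $x_0,\dots,x_{n-1}$ at two fixed levels in $(0,1)$. Fix an integer $N_0\ge6$, and draw $U_1,U_2$ uniformly on $[0,1]$, independently of each other and of the data. Let $\widehat m$ be the largest number of the form $2^{j+U_1}$, $j\in\mathbb Z$, not exceeding $(q_2-q_1)/N_0$. The window runs from the second point of the lattice $\widehat m(\mathbb Z+U_2)$ above $q_1$ to the second point below $q_2$. The functional is applied in the coordinates of this window.

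**Corollary 4.2** *Let Assumption 4.1 hold and let $f$ be irregular. With this choice of window,*
$$\sup_{\rho\in[0,1]}\ \sup_z\ \big|P(\widehat t_n\le z)-\Phi(z)\big|\to0 .$$

**Remark 4.3** *(Variance and bias)* The proof shows that on $\widehat A$ the eigenvalues of the Gram matrix have exact order $n$ in probability. Write $h=h_n(l+w\,\cdot)$, and suppose that $\|h-g_n\|_\infty\to0$ for some $g_n\in\mathcal V_k$. The errors at the selected dates are i.i.d., because selection is predictable, and their fitted sum of squares is $O_p(k)$. Hence $\sigma^2$ may be replaced by the mean squared residual. If in addition
$$\sqrt n\,\|h-g_n\|_\infty\to0\qquad\text{and}\qquad\sqrt n\,|f(h)-f(g_n)|/\|v_k^*\|\to0,$$
then the Cauchy–Schwarz inequality allows $f(h)$ to replace $f(\bar h)$. For evaluation functionals and splines of high enough degree, these conditions are compatible with Assumption 4.1(iv) when $h$ stays in a Hölder ball of smoothness above $5/2$.

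## 5 Conclusion

CLS introduced irregularity as a reason why weak dependence can leave a variance unchanged. For scalar diffusions with unit volatility and balanced sieves, we have shown that it also characterizes the functionals whose t statistics are normal under every degree of persistence. The sufficiency half carries over to predictive regressions with an AR(1) regressor.

Our results allow the sieve to be misspecified, but they require martingale difference errors and a scalar regressor. They do not cover serially correlated scores, or tests with a growing number of restrictions. The use of local time is essential to the proof, so several persistent regressors would call for another method.

# Appendix

## A Sufficient Conditions for Assumptions 2.1 and 2.2

**Proposition A.1** *The sieves of Example 2.1 satisfy Assumptions 2.1 and 2.2.*

**Proof.** Assumption 2.1(i) is clear, and (ii) is Jackson's inequality.

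*Cosines.* The formula for the Dirichlet kernel gives $|K_k(x,y)|\le|x-y|^{-1}$. Moreover
$$H_k(y)=y+\sum_{j=1}^{k-1}\frac{\sin(2\pi jy)}{\pi j}\to\frac12\quad\text{in }L^2(I).$$

*Polynomials.* Let $M_x$ be multiplication by $x$. The integral in (iii) is twice the squared Hilbert–Schmidt norm of $(1-\Pi_k)M_x\Pi_k$, which has rank one and norm at most one. For the Legendre polynomials, $(2j+1)P_j=P_{j+1}'-P_{j-1}'$. The sum defining $H_k$ therefore telescopes to
$$2H_k(y)-1=(P_{k-1}P_k)(2y-1), \tag{A.1}$$
which tends to zero in $L^2(I)$.

*Splines.* Let $b\asymp1/k$ be the knot spacing, and let $K^\infty$ be the projection kernel for the same splines on the whole line. The B-spline Gram matrices are banded and well conditioned, so their inverses decay exponentially (Demko, 1977). Both kernels are thus bounded by $Cb^{-1}e^{-c|x-y|/b}$. This gives (iii) and a uniform bound on $H_k$.

Any $g\in\mathcal V_k$ extends to a spline $\bar g$ on the line with $\|\bar g\|_{L^2(\mathbb R)}\lesssim\|g\|$. Both kernels reproduce $g(y)$, so
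$$\langle K_k(\cdot,y)-K^\infty(\cdot,y),g\rangle=\int_{I^c}K^\infty(x,y)\bar g(x)\,dx .$$
The difference of the kernels belongs to $\mathcal V_k$, so its norm tends to zero for each $y\in(0,1)$. With $H^\infty(y)=\int_{-\infty}^yK^\infty(x,y)dx$, bounded convergence gives $\|H_k-H^\infty\|\to0$.

The function $2H^\infty-1$ is bounded, odd and $b$-periodic. It is orthogonal to every B-spline on the line, because the translates of a B-spline sum to one. Only the boundedly many B-splines that cross an endpoint of $I$ contribute to its projection. Hence $\|\Pi_k(2H^\infty-1)\|^2\lesssim b$. ∎

**An unbalanced sieve.** Take discontinuous piecewise linear functions on dyadic cells, and let $f(g)$ be the average of the slopes of $g$. Assumption 2.1 holds and $f$ is irregular. Let $\chi_k$ rise linearly from $-1$ to $1$ on each cell.

Apply (A.1) on each cell. Since $P_1P_2=\frac25P_1+\frac35P_3$, we get $\Pi_k(2H_k-1)=\frac25\chi_k$. Since $L$ is continuous, $\widehat v_k$ is proportional to $\chi_k/L$ up to a vanishing relative error in $L^2(I)$. On $A$, the correction in (3.3) therefore converges to
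$$\frac25\Big(\frac13\int_I\frac{dx}{L(x)}\Big)^{1/2}>0 .$$
As $t_k^\circ$ is asymptotically standard normal, $t_k$ is shifted to the left.

## B Proofs of the Main Results

Put $x_*=1+\eta/2$ and $I_*=[0,x_*]$, and define
$$R=\sqrt L,\qquad r=R(0),\qquad\varphi(x)=\exp\int_0^x\mu,\qquad Z=R-r\varphi .$$
On $J$, $\varphi$ is bounded above and below by constants that depend only on $B$ and $\eta$. Let $\iota(x)=1\{x_0<x<X_T\}-1\{X_T<x<x_0\}$. For $g\in\mathcal V_k$, the Itô–Tanaka formula gives
$$\int_0^Tg(X_s)\,dW_s=\frac12\int_Ig\,dL+\int_Ig\,(\iota-\mu L)\,dx. \tag{B.1}$$
The first integral on the right is a Riemann–Stieltjes integral. Thus $t_k$ and $t_k^\circ$ are functions of $\mu$, $\iota$, $r$ and $Z|_I$.

We use three classical facts about Brownian local time (Ray, 1963; Knight, 1963; see Borodin and Salminen, 2002, Part I, Chapter V).

**(R1)** At the first hitting time of a level, the local time, read from that level back to the starting point, is a squared Bessel process of dimension two started at zero.

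**(R2)** Start at zero and stop when the local time at zero exceeds $u$. On each side of zero, the local time is a squared Bessel process of dimension zero started at $u$. It is a martingale in the distance $|y|$, with variance $4u|y|$.

**(R3)** Start at $x_0$, stop at an independent exponential time of mean two, and condition on the terminal point $y>x_0$. Then $L(y)$ is standard exponential. Given $L(y)$, the local times to the left and to the right of $y$ are independent diffusions, read away from $y$, with generator $2v\partial_v^2+(d-2v)\partial_v$. Here $d=2$ on $[x_0,y]$ and $d=0$ elsewhere. The case $y<x_0$ is symmetric.

### B.1 The law of the design

**Lemma B.1** *Uniformly over $\mathcal P$: (a) $\sup_J|Z|=O_p(1)$; (b) on $A$, $1/\min_{I_*}R=O_p(1)$.*

**Proof.** Let $s(x)=\int_0^x\varphi^{-2}$. Then $s(X)$ is a time change of a Brownian motion with local times $\ell$. Moreover $L(x)=\varphi(x)^2\ell_\varsigma(s(x))$, where $\varsigma=\int_0^Ts'(X_t)^2dt$.

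(a) Suppose first that $x_0=0$, so that $r^2=L(0)>0$. The strong Markov property gives
$$P(r^2>u+u')\le P(r^2>u)\,P(r^2>u').$$
If $m$ is a median of $r^2$, it follows for every integer $j\ge1$ that
$$P(r^2>jm)\le2^{-j},\qquad P\big(r^2>m/(2j)\big)\ge2^{-1/j}.$$
So $r^2/m$ and $m/r^2$ are $O_p(1)$, whatever the drift and the span.

Let $\tau_u$ be the inverse Brownian local time at zero, and put $U_u(y)=\ell_{\tau_u}(y)-u$. This process is centered and has independent increments in $u$. By (R2) it is also a martingale in $|y|$ on each side. Applying Doob's inequality in each variable gives
$$E\sup_{u\le u_0}\ \sup_{y\in s(J)}U_u(y)^2\lesssim u_0 .$$
The time $\varsigma$ lies between $\tau_{r^2-}$ and $\tau_{r^2}$. Hence $\sup_{s(J)}|\ell_\varsigma-r^2|=O_p(\sqrt m)=O_p(r)$. Since $|\sqrt{\ell_\varsigma}-r|\le|\ell_\varsigma-r^2|/r$, part (a) follows for $x_0=0$.

For general $x_0$, the local time accumulated on $J$ before the first visit to zero is $O_p(1)$. This follows from (R1), by comparison with a path started at the end of $J$. It changes $R$ by $O_p(1)$ and leaves $r$ unchanged. If the visit occurs before $T$, apply the first case from that time, conditionally on the past, with the remaining span.

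(b) On $A$ the path crosses $J$ in one of two directions. By (R1), the Brownian local time of the first crossing in a given direction is a two-dimensional squared Bessel process started at an end of $s(J)$. The distances from that end to the points of $s(I_*)$ lie in a fixed compact subset of $(0,\infty)$. On such a set the Bessel process has a positive minimum. ∎

For $M\ge1$, let
$$\mathcal G_M=\Big\{\min_{I_*}R\ge1/M,\ \ \sup_{I_*}|Z|\le M\Big\}.$$
On $\mathcal G_M$ we have $r\ge1/M$ and $\max(1/M,\,r\varphi-M)\le R\le r\varphi+M$. Therefore
$$c_M\le R/r\le C_M\quad\text{on }I_*. \tag{B.2}$$
Here and below, $c_M$ and $C_M$ are positive constants that depend only on $M$, $B$, $\eta$ and $\Gamma$. Let $\omega\in[0,1]$ be a fixed Lipschitz function of $(\min_{I_*}R,\sup_{I_*}|Z|)$ that equals one on $\mathcal G_M$ and vanishes off $\mathcal G_{2M}$. Let $\mathbb W$ be Wiener measure on $I$.

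**Lemma B.2** *Replace $T$ by an independent exponential time of mean two. Let $\mathcal E$ be generated by $T$, $X_T$ and the values of $R$ outside $(0,x_*)$. There is an $\mathcal E$-measurable random function $\Lambda$ of paths on $I$ such that, for all bounded measurable $\Psi$,*
$$E\big[\Psi(Z|_I)\,\omega\,\Gamma(\mathbb F_T)\,\big|\,\mathcal E\big]=\int\Psi\Lambda\,d\mathbb W .$$
*The function $\Lambda$ is bounded by $C_M$ and is $C_M$-Lipschitz in the supremum norm. It vanishes unless $r\varphi+Z\ge1/(2M)$ and $|Z|\le2M$ on $I$.*

**Proof.** We may assume that $r>0$ and $R(x_*)>0$, since otherwise $\omega=0$. Put $z=Z(x_*)$ and $\Theta=\int_{I_*}R^2$.

*Step 1: conditioning on $X_T$ and the exterior local times.* Take $\mu=0$ first. By (R3), $R$ is read away from $X_T$ as a diffusion with unit volatility and drift $(d-1)/(2R)-R$. On a segment where it moves from $R_1$ to $R_2$ and stays positive, its Girsanov density is proportional to
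$$\Big(\frac{R_2}{R_1}\Big)^{(d-1)/2}e^{-(R_2^2-R_1^2)/2}\exp\Big\{-\int\Big(\frac{\alpha}{R^2}+\frac{R^2}2\Big)\Big\},\qquad\alpha=\frac{(d-1)(d-3)}8 .$$
The density of $R(X_T)$ is $2Re^{-R^2}$. When these expressions are multiplied, the factors at the junctions reduce to $R(x_0)R(X_T)$.

A general drift multiplies the law by
$$\exp\Big\{\int_{x_0}^{X_T}\mu-\frac12\int(\mu^2+\mu')R^2\Big\}.$$
Now substitute $R=r\varphi+Z$. The Cameron–Martin factor for the Brownian bridge is proportional to $\exp\{r\int_{I_*}\varphi''Z\}$. Since $\varphi''=(\mu^2+\mu')\varphi$, it cancels the term of the drift factor that is linear in $Z$.

Hence the conditional law of $Z$ on $I_*$ has a density, relative to the Brownian bridge from $0$ to $z$, proportional to $e^{-\Theta/2}\Upsilon(Z)$. Here
$$\Upsilon(Z)=1\{R>0\}\prod_{x\in\{x_0,X_T\}\cap(0,x_*)}\frac{R(x)}r\ \exp\Big\{-\int_{I_*}\frac\alpha{R^2}-\frac12\int_{I_*}(\mu^2+\mu')Z^2\Big\}.$$
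By (B.2), on each set $\mathcal G_{M'}$ the function $\Upsilon$ is Lipschitz and bounded above and below. The constants do not depend on $r$.

*Step 2: conditioning on $T$.* Given the exterior local times, this is the same as fixing $\Theta=\Theta_0$. If this level set misses $\mathcal G_{2M}$, take $\Lambda=0$. Assume from now on that it meets $\mathcal G_{2M}$.

Under the bridge law, write $Z$ on $[1,x_*]$ as the sum of three terms: the linear interpolant of $Z(1)$ and $z$, a multiple $\theta\sin(\pi(x-1)/(x_*-1))$ of the first sine function, and a remainder $Z^\circ$. The variable $\theta$ is Gaussian, and $Z|_I$, $\theta$ and $Z^\circ$ are independent. The law of $Z|_I$ has $\mathbb W$-density proportional to a fixed Gaussian density $n_1(z-Z(1))$. Let $n_2$ be the density of $\theta$.

The values of $\theta$ for which $R>0$ form an interval, on which $\Theta$ is strictly increasing. Change variables from $\theta$ to $\Theta$. The conditional density of $(Z|_I,Z^\circ)$, relative to the product of $\mathbb W$ and the law of $Z^\circ$, is then proportional to
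$$\varpi=\Upsilon(Z)\,n_1(z-Z(1))\,n_2(\theta)\,\frac r{\partial_\theta\Theta}.$$
Here $\theta$ solves $\Theta=\Theta_0$, and $\varpi=0$ if there is no solution with $R>0$.

By (B.2), near $\mathcal G_{2M}$ both $\Theta/r$ and $\partial_\theta\Theta/r$ are $C_M$-Lipschitz in $Z$, and $\partial_\theta\Theta/r\ge c_M$. So the solution $\theta$ is locally $C_M$-Lipschitz in $Z|_I$. Since $T\ge\Theta\ge c_Mr^2$, the function $\mathbb F_T$ is also $C_M$-Lipschitz in $Z$. Thus, for each $Z^\circ$, the product $\varpi\,\omega\,\Gamma(\mathbb F_T)$ is bounded by $C_M$ and is $C_M$-Lipschitz in $Z|_I$. Define $\Lambda$ as its integral over $Z^\circ$, divided by the total integral of $\varpi$.

*Step 3: the total integral is at least $c_M$.* Every path in $\mathcal G_{2M}$ lies between
$$R^-=\max\{r\varphi-2M,\ 1/(2M)\}\qquad\text{and}\qquad R^+=r\varphi+2M .$$
Replacing $R^-$ by $R^--1/(4M)$ lowers $\Theta$ by at least $c_Mr$. Replacing $R^+$ by $R^++1$ raises it by at least $c_Mr$. Bend the two new paths to the prescribed end values within boundary layers of width $\epsilon$. This changes $\Theta$ by at most $C_M\epsilon r$.

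For a small $\epsilon$ that does not depend on $r$, the two paths therefore have $\Theta$ on opposite sides of $\Theta_0$. Some convex combination has $\Theta=\Theta_0$. The corresponding path $Z^*$ is $C_M$-Lipschitz and belongs to $\mathcal G_{C_M}$.

These paths $Z^*$ form a relatively compact family. A supremum-norm ball of fixed radius around the components $(Z^*|_I,Z^{*\circ})$ therefore has probability at least $c_M$. If the radius is small, a small change of $\theta$ restores $\Theta=\Theta_0$ at every point of the ball, and $\varpi\ge c_M$ there. ∎

### B.2 The normalized Riesz representer

Let $\zeta$ be a function on $I$ that is bounded above and away from zero. Put $G_\zeta=\int pp'\zeta^2$ and
$$c=c_k(\zeta)=\frac{p'G_\zeta^{-1}\mathbf f}{(\mathbf f'G_\zeta^{-1}\mathbf f)^{1/2}},\qquad a=a_k(\zeta)=\zeta c,\qquad H_k^\zeta(y)=\int_0^yp(y)'G_\zeta^{-1}p(x)\,\zeta(x)\,dx .$$
Then $c\in\mathcal V_k$ and $\|a\|=1$. Let $P$ be the orthogonal projection onto $\zeta\mathcal V_k$.

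**Lemma B.3** *Let Assumption 2.1 hold.*

*(a) For bounded $\gamma$, the derivatives in the direction $\dot\zeta=\gamma\zeta$ are*
$$\zeta\dot c=-2P(\gamma a)+a\langle a,\gamma a\rangle,\qquad\dot a=\mathcal L_\zeta\gamma\equiv(1-2P)(\gamma a)+a\langle a,\gamma a\rangle .$$
*Moreover $\|\mathcal L_\zeta\gamma\|\le\|\gamma a\|$. Both $a$ and $P$ are Lipschitz in $\log\zeta$ for the supremum norm, uniformly in $k$.*

*(b) Let $f$ be irregular. If $\log\zeta_k$ and $\gamma_k$ converge uniformly to bounded limits, then $a_k(\zeta_k)$ and $\mathcal L_{\zeta_k}\gamma_k$ tend weakly to zero.*

*(c) If $\log\zeta_k$ is bounded in the Hölder norm of exponent $2/5$, then $\|H_k^{\zeta_k}-H_k/\zeta_k\|\to0$.*

**Proof.** (a) The formulas follow from $\dot G_\zeta=2\int pp'\gamma\zeta^2$. The operator $1-2P$ is an isometry, and $\dot a$ is the part of $(1-2P)(\gamma a)$ orthogonal to $a$. Similarly $\dot P=(1-P)\gamma P+P\gamma(1-P)$.

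(b) By (a), we may replace $\zeta_k$ and $\gamma_k$ by their limits. For $g\in\mathcal V_j$ and $k\ge j$,
$$|\langle a,\zeta g\rangle|=\frac{|f(g)|}{(\mathbf f'G_\zeta^{-1}\mathbf f)^{1/2}}\le\frac{\|\zeta\|_\infty\,|f(g)|}{\|v_k^*\|}\to0 .$$
The functions $\zeta g$ are dense in $L^2(I)$. So $a\to0$ weakly, and $P$ tends strongly to the identity. It follows for every $g\in L^2(I)$ that
$$\langle\mathcal L_\zeta\gamma,g\rangle=\langle a,\gamma(1-2P)g\rangle+\langle a,g\rangle\langle a,\gamma a\rangle\to0 .$$

(c) We first record four consequences of Assumption 2.1. By smoothing, a function with bounded $2/5$-Hölder norm is within $O(k^{-2/5})$ of $\mathcal V_k$ in the supremum norm. By using a ramp of width $k^{-2/3}$, the indicator $1_{[0,y]}$ is within $O(k^{-1/3})$ of $\mathcal V_k$ in $L^2(I)$. Since $\iint K_k^2=k$, we also have
$$\iint K_k^2\,|x-y|^{4/5}\lesssim k^{3/5},\qquad\int\Big(\int|K_k(x,y)|\,dx\Big)^2dy\lesssim k^{1/2}. \tag{B.3}$$
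The first bound is Hölder's inequality. The second follows from the Cauchy–Schwarz inequality after splitting at $|x-y|=k^{-1/2}$.

Write $\zeta=\zeta_k$ and $g_y=1_{[0,y]}/\zeta$. The function $g_y-1_{[0,y]}/\zeta(y)$ has bounded Hölder norm and vanishes at $y$. Therefore
$$\big|(\Pi_kg_y)(y)-H_k(y)/\zeta(y)\big|\lesssim k^{-2/5}\Big(1+\int|K_k(x,y)|\,dx\Big).$$
By (B.3), this has $L^2$ norm $O(k^{1/4-2/5})$.

Next, $H_k^\zeta(y)$ is the value at $y$ of the $\zeta^2$-weighted projection of $g_y$ onto $\mathcal V_k$. Let $\epsilon_y$ be the residual of that projection. Then $\|\epsilon_y\|\lesssim k^{-1/3}$, and $\zeta^2\epsilon_y$ is orthogonal to $K_k(\cdot,y)$. Hence
$$(\Pi_kg_y)(y)-H_k^\zeta(y)=\langle K_k(\cdot,y),\epsilon_y\rangle=\big\langle K_k(\cdot,y)\big(1-\zeta^2/\zeta(y)^2\big),\ \epsilon_y\big\rangle .$$
By (B.3), this has $L^2$ norm $O(k^{3/10-1/3})$. ∎

### B.3 A central limit theorem in the space variable

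**Lemma B.4** *Let Assumption 2.1 hold and let $f$ be irregular. Let $Z$ have law $\mathbb W$, put $R=r\varphi+Z$, and define $t_k^\circ$ through (B.1) on the event*
$$\mathcal H=\Big\{\min_IR\ge1/M,\ \ \sup_I|Z|\le M\Big\}.$$
*For every bounded Lipschitz function $\psi$,*
$$E\big[\{\psi(t_k^\circ)-E\psi(N)\}\,\Lambda(Z)\big]\to0 .$$
*The convergence is uniform over $r\ge1/M$, over $\iota$, over $\mu$ satisfying Assumption 3.1, and over functions $\Lambda$ that vanish off $\mathcal H$ and have supremum and Lipschitz constant at most one.*

**Proof.** It suffices to treat a sequence of parameters along which $1/r$ converges, $\mu$ converges uniformly on $I$, and $\iota$ converges in $L^2(I)$.

As in (B.2), on $\mathcal H$ the ratio $R/r$ lies in a fixed compact subinterval of $(0,\infty)$. Choose a smooth function $\chi$ that is the identity on this interval, is bounded above and away from zero, and has bounded first and second derivatives. Put
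$$\zeta=\chi(\varphi+Z/r),\qquad\lambda=\frac{\chi'(\varphi+Z/r)}{r\zeta},\qquad c=c_k(\zeta)=\sum_jc_jp_j,\qquad a=\zeta c .$$
On $\mathcal H$ we have $\zeta=R/r$ and $\lambda=1/R$. For almost every $Z$, $\log\zeta$ converges uniformly and is bounded in the $2/5$-Hölder norm. So Lemma B.3 applies path by path.

Let $D$ be the Malliavin derivative and $\delta$ the Skorokhod integral with respect to $Z$. We use the following facts (Nualart, 2006, Section 1.3). On adapted integrands, $\delta$ is the Itô integral. Also $\delta(Fu)=F\delta(u)-\langle DF,u\rangle$, and
$$E\delta(u)^2\le E\|u\|^2+E\int_I\|D_xu\|^2dx. \tag{B.4}$$
For each $k$, the variables and integrands used below are bounded and have bounded Malliavin derivatives, so these facts apply.

*Step 1: reduction to $\delta(a)$.* By Itô's formula,
$$\tfrac12dL-\mu L\,dx=R\,dZ+\big(\tfrac12-\mu RZ\big)dx .$$
Put $\xi=(\frac12+\iota)/(r\zeta)-\mu Z$. On $\mathcal H$, (B.1) gives
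$$t_k=\sum_jc_j\,\delta(p_j\zeta)+\langle a,\xi\rangle=\delta(a)+\int_I\zeta(x)(D_xc)(x)\,dx+\langle a,\xi\rangle .$$
We have $D_x\zeta=\lambda1_{[x,1]}\zeta$. By Lemma B.3(a) and Fubini's theorem, the middle term equals, on $\mathcal H$,
$$-\frac2r\langle a,H_k^\zeta\rangle+\int_I\lambda(y)a(y)^2\Big(\int_0^ya\Big)dy .$$

By Lemma B.3(b), $a\to0$ weakly, and hence uniformly on compact subsets of $L^2(I)$. So $\langle a,\xi\rangle$, $\langle a,1/\zeta\rangle$ and $\sup_y|\int_0^ya|$ all tend to zero. By Lemma B.3(c),
$$\frac2r\langle a,H_k^\zeta\rangle=\frac2r\langle c,H_k\rangle+o(1)=\frac1r\langle c,2H_k-1\rangle+o(1).$$
The last leading term is $t_k^\circ-t_k$. We conclude that $1_{\mathcal H}\{t_k^\circ-\delta(a)\}\to0$ almost surely.

*Step 2: freezing the design.* Let $Z^m$ be the linear interpolant of $Z$ on the grid of mesh $1/m$. Let $Q_m$ be the projection onto functions that are constant on the cells of this grid. Define $\zeta^m$, $\lambda^m$ and $a^m$ from $Z^m$ as before. Then
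$$D_xa=\mathcal L_\zeta(\lambda1_{[x,1]}),\qquad D_xa^m=\mathcal L_{\zeta^m}(\lambda^mj_x),$$
where $j_x=D_xZ^m$ takes values in $[0,1]$ and agrees with $1_{[x,1]}$ outside the cell containing $x$. In particular,
$$\int_I\|(1_{[x,1]}-j_x)a^m\|^2dx\le1/m .$$
Lemma B.3(a) now gives, uniformly in $k$,
$$\|a-a^m\|^2+\int_I\|D_xa-D_xa^m\|^2dx\lesssim\|Z-Z^m\|_\infty^2+1/m .$$

For fixed $m$, the operator $Q_m$ has finite rank. By Lemma B.3(b), $Q_ma^m$ and $Q_mD_xa^m$ tend to zero in norm, and they are uniformly bounded. Put $V_{k,m}=\delta((1-Q_m)a^m)$. Then (B.4) yields
$$\lim_{m\to\infty}\ \limsup_{k\to\infty}\ E\{\delta(a)-V_{k,m}\}^2=0. \tag{B.5}$$

*Step 3: conditional normality.* Expand $(1-Q_m)a^m=\sum_iF_ig_i$ in an orthonormal basis $\{g_i\}$ of the range of $1-Q_m$. Each $F_i$ is a function of $Z^m$, so $DF_i$ is orthogonal to $g_i$. Therefore $V_{k,m}=\sum_iF_i\int g_i\,dZ$, and the integrals are independent of $Z^m$.

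Given $Z^m$, the variable $V_{k,m}$ is thus centered normal with variance $1-\|Q_ma^m\|^2$, which tends to one. It follows that
$$E\big[\{\psi(V_{k,m})-E\psi(N)\}\Lambda(Z^m)\big]\to0\quad\text{as }k\to\infty .$$
Finally $|\Lambda(Z)-\Lambda(Z^m)|\le\|Z-Z^m\|_\infty$. Letting $m\to\infty$ and using (B.5) and Step 1 proves the lemma. ∎

### B.4 Proof of Theorem 3.1

*Sufficiency.* Fix $M$ and a bounded Lipschitz function $\psi$, and use the exponential horizon of Lemma B.2. The quantities $r$, $\iota$ and $1_A$ are $\mathcal E$-measurable. Lemmas B.2 and B.4 give
$$\big|E\big[1_A\,\omega\,\Gamma(\mathbb F_T)\{\psi(t_k^\circ)-E\psi(N)\}\,\big|\,\mathcal E\big]\big|\le\epsilon_k\quad\text{almost surely},$$
where $\epsilon_k\to0$ is nonrandom and does not depend on $\mu$ or $x_0$.

Since $T$ is $\mathcal E$-measurable, the unconditional expectation obeys the same bound at almost every fixed horizon. That expectation is continuous in the horizon. Indeed, local time and $S$ are continuous in time, and the running extremes at a fixed time have no atoms. The bound therefore holds for every $T>0$.

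By Lemma B.1, $\sup_{\mathcal P}E[1_A(1-\omega)]\to0$ as $M\to\infty$, so $\omega$ can be removed. The weights $1_A\Gamma$ are nonnegative and $\Phi$ is continuous. Approximating indicators by Lipschitz functions on a finite grid of values of $z$ then gives (3.2) for $t_k^\circ$. This proves the claim in Remark 3.2.

On $\mathcal G_M$ we have $|t_k^\circ-t_k|\le C_M\|\Pi_k(2H_k-1)\|$. Assumption 2.2 thus gives (3.2) for $t_k$. Taking $\Gamma=1$ gives (3.1).

*Necessity.* Let $f$ be regular, so that $f(g)=\langle v^*,g\rangle$ for some nonzero $v^*\in L^2(I)$. Choose a polynomial $g_0$ with $\langle v^*,g_0\rangle\ne0$. Let $\gamma$ be smooth, positive, constant outside a compact set, and equal to $\epsilon e^{\epsilon g_0}$ on $J$. Put
$$\mu=-\tfrac12(\gamma+\gamma'/\gamma),\qquad\widetilde\mu=\mu+\gamma .$$
For small $\epsilon>0$, both drifts satisfy Assumption 3.1 and $\langle v^*,\gamma\rangle\ne0$.

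Start at $x_0=-2\eta$, and let $\tau$ be the hitting time of $x_1=1+\eta$. The function $s(x)=\exp\int_0^x\gamma$ is a scale function for $\mu$, and it vanishes at $-\infty$. So $P_\mu(\tau<\infty)=s(x_0)/s(x_1)>0$. By Doob's transform, conditioning on $\{\tau<\infty\}$ changes the drift up to time $\tau$ to $\mu+s'/s=\widetilde\mu$. Call this common law of the stopped path $\mathbb Q$.

Let $t_k^\mu$ and $t_k^{\widetilde\mu}$ be the statistics computed from the stopped path and centered with the two drifts. Replace each drift $b\in\{\mu,\widetilde\mu\}$ by $b(x\wedge x_1)+\theta(x-x_1)_+$. The new drifts satisfy Assumption 3.1. By the scale function formula, the probability of returning to $I$ after $\tau$ tends to zero as $\theta\to\infty$.

For fixed $k$, let $T\to\infty$ and then $\theta\to\infty$. This shows that (3.1) would make both $t_k^\mu$ and $t_k^{\widetilde\mu}$ asymptotically standard normal under $\mathbb Q$. However, $R\widehat v_k$ is the projection of $v^*/R$ onto $R\mathcal V_k$. Hence, $\mathbb Q$-almost surely,
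$$t_k^\mu-t_k^{\widetilde\mu}=\frac{\langle R\widehat v_k,R\gamma\rangle}{\|R\widehat v_k\|}\ \longrightarrow\ \frac{\langle v^*,\gamma\rangle}{\|v^*/R\|}.$$
The limit is nonzero and has a nonrandom sign. Since $t_k^{\widetilde\mu}$ would be tight, $E_{\mathbb Q}[\arctan t_k^\mu-\arctan t_k^{\widetilde\mu}]$ could not tend to zero. This contradicts (3.1). ∎

### B.5 Proof of Theorem 4.1

Take any admissible sequence of roots and windows. We pass to subsequences freely. Put
$$\Delta=w^{-2},\qquad T=n\Delta,\qquad\kappa=(1-\rho)/\Delta,\qquad\bar x=-l/w .$$
Then $\widehat X_t-\bar x=\rho(\widehat X_{t-1}-\bar x)+\sqrt\Delta\,e_t$. We may assume that $\rho$, $\kappa$, $\bar x$ and $w/d_n$ converge, and that $T$ converges in $(0,\infty]$. If $T\to\infty$, then $\kappa$ has a positive limit.

If $T$ is bounded, the invariance principle shows that $\widehat{\mathbb F}_n$ converges in law to the occupation distribution of an Ornstein–Uhlenbeck or Brownian path. If $T\to\infty$, truncating the moving average representation shows that $\widehat{\mathbb F}_n$ converges in probability to the limit of the stationary laws. That limit has full support, so $P(\widehat A)\to1$. In both cases the limit is continuous and strictly increasing on the interval that supports it, and convergence holds in the supremum norm.

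*Case 1: $\Delta\le n^{-3/5}$.* Here $k^3\Delta\le n^{-3\nu}$. Write $U\prec b$ if $U=O_p(n^\gamma b)$ for every $\gamma>0$.

By Skorokhod embedding, $\sqrt\Delta\,e_t=W(s_t)-W(s_{t-1})$ for stopping times $s_t$ with $s_0=0$. The variables $(s_t-s_{t-1})/\Delta$ are i.i.d. with mean one and all moments finite. Let $X$ solve (2.1) with $\mu(x)=-\kappa(x-\bar x)$ and $X_0=\bar x$. Moment bounds give
$$\max_t(s_t-s_{t-1})\prec\Delta,\qquad|s_n-T|\prec T/\sqrt n,\qquad\sup_{s\le2T}|X_s|\prec1 .$$
The largest oscillation of $X$ over an interval $[s_{t-1},s_t]$ is $\prec\sqrt\Delta$.

The error $\epsilon_t=\widehat X_t-X(s_t)$ satisfies
$$\epsilon_t=\rho\epsilon_{t-1}+\kappa\{X(s_{t-1})-\bar x\}(s_t-s_{t-1}-\Delta)+\kappa\int_{s_{t-1}}^{s_t}\{X_s-X(s_{t-1})\}\,ds .$$
We have $\sum_{j<n}\rho^j\lesssim1/\Delta$, so the integral terms contribute $\prec\sqrt\Delta$ in total. The middle terms are martingale differences. After truncating $|X|$ at $n^\gamma$, Burkholder's inequality and a union bound show that they also contribute $\prec\sqrt\Delta$. Thus
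$$\epsilon\equiv\max_t\ \sup_{s_{t-1}\le s\le s_t}|\widehat X_{t-1}-X_s|\prec\sqrt\Delta .$$

Lemma B.1(a), together with $\int L=T$, shows that the local time on $J$ is $O_p(T)$. The same holds at horizon $2T$. On $A$ we also have $T/\min_IL=O_p(1)$. For bounded $T$ this is Lemma B.1(b). For $T\to\infty$ it follows from Lemma B.1(a) and the law of large numbers for $\int_IL$.

By Assumption 4.1(iii), $|p|^2\lesssim k$, and $g^21_I$ has total variation $O(k)$ for $g\in\mathcal V_k$ with $\|g\|=1$. It follows that
$$\int\sup_{|z|\le\epsilon}|g(x+z)^2-g(x)^2|\,dx\lesssim k\epsilon,\qquad\int\sup_{|z|\le\epsilon}|p(x+z)-p(x)|^2dx\lesssim k^3\epsilon^2+k\epsilon. \tag{B.6}$$

Put $\widehat G=\Delta\sum_t(pp')(\widehat X_{t-1})$ and $\widehat S=\sqrt\Delta\sum_tp(\widehat X_{t-1})e_t$. We pass from $\widehat G$ to $G$ in three steps:

- Replacing $\Delta$ by $s_t-s_{t-1}$ adds a martingale with Frobenius norm $O_p(kT/\sqrt n)$.
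- Replacing $\widehat X_{t-1}$ by $X_s$ costs $O_p(k\epsilon T)$ in operator norm, by (B.6) and the occupation formula.
- Replacing $s_n$ by $T$ costs $\prec kT/\sqrt n$.

Hence $\|\widehat G-G\|=o_p(T/\sqrt k)$.

The difference $\widehat S-S$ is a stochastic integral against $W$. By (B.6), the trace of its quadratic variation is
$$\prec\big(k^3\Delta+k\sqrt\Delta+k/\sqrt n\big)T,$$
which is $o_p(T)$. Lenglart's inequality gives $|\widehat S-S|=o_p(\sqrt T)$. Also $E|S|^2\lesssim kT$. On $A$, substituting $(\widehat G,\widehat S)$ in (2.2) therefore changes the statistic by
$$O_p\big(\sqrt k\,\|\widehat G-G\|/T+|\widehat S-S|/\sqrt T\big)=o_p(1).$$

If $T$ is bounded, the two paths are uniformly close and the limiting extremes have no atoms. If $T\to\infty$, the two empirical distributions have the same Gaussian limit. Either way, $1_{\widehat A}\Gamma(\widehat{\mathbb F}_n)-1_A\Gamma(\mathbb F_T)\to0$ in probability. Theorem 3.1 now proves the claim for $u_t=e_t$.

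For general $u_t$, the remaining part of $\sigma\widehat t_n$ is $\sum_t\pi_t\varepsilon_t$. The weights depend only on $\{e_t\}$, and on $A$ they satisfy $\sum_t\pi_t^2=1$ and $\max_t\pi_t^2=O_p(k/n)$. Given $\{e_t\}$, this sum is asymptotically $N(0,\sigma^2-\beta^2)$ by Lindeberg's theorem. This completes Case 1.

*Case 2: $\Delta>n^{-3/5}$.* Here $1-\rho\asymp\Delta$ and $T\to\infty$, so it suffices to show that $\widehat t_n\to_dN(0,1)$. Put $m=\lceil d_n^2\log^2n\rceil$, so that $k^2m/n\to0$. Define the stationary $m$-dependent sequence
$$X_t^*=\bar x+\sqrt\Delta\sum_{j=0}^{m-1}\rho^je_{t-j},\qquad t\ge m .$$

The density of $X_t^*$ is uniformly bounded, and is uniformly bounded below on $I$. If $\lim\rho<1$, this follows by isolating the term $\sqrt\Delta\,e_t$. If $\rho\to1$, the density converges uniformly to a Gaussian density. To see this, let $\phi$ be the characteristic function of $e_t$, and put $m_0=\lfloor d_n^2\rfloor$. The first $m_0$ coefficients $b_j=\sqrt\Delta\rho^j$ have order $m_0^{-1/2}$. By Hölder's inequality, the tail of the Fourier inversion integral is at most
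$$\max_{j<m_0}\int_{|u|>U}|\phi(b_ju)|^{m_0}du .$$
As in the classical local limit theorem for bounded densities, this is uniformly small for large $U$. Lindeberg's theorem handles the range $|u|\le U$.

Let $\Omega=E(pp')(X_t^*)$, whose eigenvalues are therefore bounded above and below. Put
$$v=\frac{\Omega^{-1}\mathbf f}{(\mathbf f'\Omega^{-1}\mathbf f)^{1/2}},\qquad\Omega_n=\frac1n\sum_t(pp')(\widehat X_{t-1}),\qquad S_n=\frac1{\sqrt n}\sum_tp(\widehat X_{t-1})u_t .$$
With probability tending to one, $\max_{t\ge m}|\widehat X_t-X_t^*|\le n^{-10}$ and no $X_t^*$ is that close to an endpoint of $I$. Replacing $\widehat X_t$ by $X_t^*$ in $\Omega_n$ is then negligible. The first $m$ terms contribute $O(km/n)$. Variance bounds for $m$-dependent sums give
$$\|\Omega_n-\Omega\|=O_p\big(k\sqrt{m/n}\big)=o_p(1),\qquad|(\Omega_n-\Omega)v|=O_p\big(\sqrt{km/n}\big).$$

Since $|S_n|=O_p(\sqrt k)$, we obtain
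$$\sigma\widehat t_n=\{1+o_p(1)\}\big\{v'S_n-v'(\Omega_n-\Omega)\Omega_n^{-1}S_n\big\}=v'S_n+o_p(1).$$
The martingale $v'S_n$ has conditional variance $\sigma^2v'\Omega_nv\to_p\sigma^2$, and its weights are $O(\sqrt{k/n})$. The martingale central limit theorem (Hall and Heyde, 1980) completes the proof. ∎

### B.6 Proof of Corollary 4.2

Take any sequence of roots, and measure $x_t$ in units of $d_n$. This shifts $U_1$ modulo one and leaves the law of the selection rule unchanged. As in Section B.5, along a subsequence the empirical distribution function converges in law. At its limit the two quantile maps are almost surely continuous and take distinct values.

Given $(U_1,U_2)$, there are countably many possible windows. By Fubini's theorem, for almost every $(U_1,U_2)$ the set of distribution functions that select a given window is a continuity set of the limit law. Its indicator can thus be approximated in mean by Lipschitz functions $\Gamma$.

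A selected window has length below $2N_0\widehat m$ and lies more than $\widehat m$ inside each quantile. So selection implies $\widehat A$ with $\eta=1/(2N_0)$. Theorem 4.1 gives, for each window,
$$P(\text{it is selected},\ \widehat t_n\le z)-P(\text{it is selected})\,\Phi(z)\to0 .$$
Finitely many windows carry all but an arbitrarily small limiting probability. Sum over them and integrate over $(U_1,U_2)$. This gives $\widehat t_n\to_dN(0,1)$ along the subsequence. As the sequence of roots was arbitrary, the result follows. ∎
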